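Claude

*Autonomous unpublished manuscript*

Statistics

# Superoptimal convergence rate without smoothness in continuous time regression, and multiple points of the sample path

*Vitesse suroptimale sans régularité pour la régression en temps continu et points multiples de la trajectoire*

**ABSTRACT**

We observe on $[0,T]$ a stationary, geometrically absolutely regular process $(X_t,Y_t)$ with bounded response. We estimate $\mathbb E[\varphi(m(X_0));X_0\in D]$, where $D$ is a cube, $\varphi$ is continuous, and the regression function $m$ is only measurable. The marginal density of $X$ and its joint densities at large lags are supposed bounded, and an $L^1$ modulus of the joint densities at small lags is supposed known. The superoptimal rate $1/T$ of the quadratic error is classically tied to the boundedness of the Castellana–Leadbetter kernel. We prove it for every Lipschitz $\varphi$ as soon as this kernel is exponentially integrable.

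For a Gaussian covariate of known law, with $d$ i.i.d. coordinates of local index $\theta\in(0,2)$, we obtain matching lower bounds. If $\theta d\le2$, all Lipschitz functionals have the superoptimal rate, although for $\theta d=2$ no estimator of $m$ is uniformly consistent. If $\theta d>2$, the minimax absolute error equals, up to $O(T^{-1/2})$, the mass of $D$ times the uniform distance from $\varphi$ to the polynomials of degree less than $\theta d/(\theta d-2)$. In every dimension we also obtain honest confidence balls for $m$ that shrink under each fixed law, and a valid and consistent test of conditional independence.

**RÉSUMÉ**

Pour un processus stationnaire géométriquement absolument régulier à réponse bornée, et sous des conditions sur les densités de la covariable, nous estimons des fonctionnelles intégrales d'une fonction de régression seulement mesurable. L'intégrabilité exponentielle du noyau de Castellana–Leadbetter donne la vitesse suroptimale pour toute fonctionnelle lipschitzienne. Pour une classe de covariables gaussiennes, le risque minimax converge, au-delà de ce seuil, vers une erreur de meilleure approximation polynomiale.

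## Version française abrégée

Cette Note examine ce qu'une trajectoire observée en temps continu permet d'estimer lorsque la fonction de régression $m$ est arbitraire. Sous l'hypothèse H, une résolution choisie d'après les oscillations temporelles de la réponse rend le biais négligeable (Théorème 1). Si le noyau (2) appartient à $L^k$, les fonctionnelles polynomiales de degré $k$ en $(mf,f)$ s'estiment à la vitesse $1/T$ (Théorème 2). S'il est exponentiellement intégrable, il en va de même des fonctionnelles lipschitziennes (Théorème 3). Inversement, une trajectoire continue sans point de multiplicité $k+1$ ne permet d'estimer uniformément la fonctionnelle (1) que si $\varphi$ est un polynôme de degré au plus $k$ (Théorème 4). Les deux bornes se rejoignent dans l'exemple gaussien (Théorème 5).

## 1. Functionals of nonparametric regression: Notations and assumptions

A stationary process $(X_t,Y_t)$ with values in $\mathbb R^d\times[-1,1]$ is observed on $[0,T]$. Let $m(x)=\mathbb E[Y_0\mid X_0=x]$, and let $f$ and $f_u$ be the densities of $X_0$ and $(X_0,X_u)$. For a cube $D$ and a continuous function $\varphi$ on $[-1,1]$, put

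$$\Theta_\varphi=\int_D\varphi(m(x))f(x)\,dx. \tag{1}$$

The choice $\varphi(y)=y^2$ leads to the explained variance. For $Y_t=\pm1$, the choice $\varphi(y)=(1-|y|)/2$ gives the Bayes error.

With independent data such problems require smoothness. Without it, the Bayes error has no universal rate of estimation (Antos et al. [1]). For continuous covariates, valid confidence intervals for $m$ cannot shrink (Barber [2], Lee and Barber [14]) and conditional independence cannot be tested (Shah and Peters [16]). Quadratic functionals have the parametric rate only above a smoothness threshold (Bickel and Ritov [4]), and the $L^1$ norm misses it on every Hölder class (Lepski et al. [15]).

In continuous time the rate $1/T$ was found by Castellana and Leadbetter [8] for densities, by Bosq [6] for kernel regression, and by Shen and Sun [17] for the local linear estimator of a twice differentiable $m$. The irregularity condition of [8], like Assumption I′ of [17], makes the kernel

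$$G(x,x')=\int_0^1f_u(x,x')\,du \tag{2}$$

bounded. Otherwise the known rates of kernel estimators are slower, see Blanke and Bosq [5].

The limit in Theorem 3 of [17] does not involve the bound on $m''$. We therefore ask what can be estimated at the superoptimal rate when nothing is assumed about $m$. The answer depends on the integrability of $G$ and extends well beyond the bounded case. In the Gaussian example of Section 6, the record behaves like $k^*$ replicates at each design point, where $k^*$ is the largest integer such that $G\in L^{k^*}$.

By an affine change of coordinates we take $D=[0,1)^d$. The norms $\|\cdot\|_p$ refer to Lebesgue measure on $D$ or $D^2$. Let $\mathcal D_r$ be the partition of $D$ into dyadic cells of side $2^{-r}$. The operator $\Pi_r$ averages over these cells, or over their products in $D^2$. It is convenient to allow a vector response $V_t=(V_t^1,\dots,V^q_t)$ and to write

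$$\mu(x)=f(x)\,\mathbb E[V_0\mid X_0=x].$$

For instance, $V=(Y,1)$ gives $\mu=(mf,f)$.

**Assumption H.**

(1) The process $(X,V)$ is measurable and strictly stationary, and $V_t\in[-1,1]^q$.

(2) It is geometrically absolutely regular: $\beta(u)\le ce^{-\lambda u}$ with $\lambda>0$. Here $\beta(u)$ is the total variation distance between the joint law of its restrictions to $(-\infty,0]$ and $[u,\infty)$ and the product of their laws.

(3) The densities $f$ and $f_u$, $u>0$, exist. For some $B\ge1$, we have $f\le B$ on $D$, and $f_u\le B^2$ on $D^2$ for $u\ge1$.

(4) A sequence $\omega_r\to0$ is given such that $\int_0^1\|f_u-\Pi_rf_u\|_1\,du\le\omega_r$.

By martingale convergence, every covariate satisfying (3) admits a sequence as in (4). The sequence is used to compute the estimator, but does not enter the risk bounds. Compared with [17], we require a bounded response and a stronger form of mixing. We drop the smoothness of $m$ and the condition that the errors be centred given the whole path of $X$. Unless otherwise stated, $C$ denotes constants depending only on $c,\lambda,B,q$.

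We now define the estimator. For $T\ge64$, set

$$n=\lceil\sqrt T\rceil,\qquad L=\frac T{4n},\qquad \Delta_i=[2(i-1)L,(2i-1)L),\quad 1\le i\le2n.$$

The first $n$ blocks select the resolution. Let $V^{(j)}$ be obtained by averaging $V$ over each of $2^j$ equal subintervals of a block. Let $N_i$ be the least $j$ such that

$$2^{-j}L\le1\quad\text{and}\quad\frac1L\int_{\Delta_i}|V_t-V_t^{(j)}|^2dt\le T^{-2}.$$

It is finite for every measurable path. Put

$$N=\max_{i\le n}N_i,\qquad \hat r=\min\{r:\ \omega_r\le T^{-2}2^{-N}L\}. \tag{3}$$

The remaining blocks give the histograms

$$\hat\mu_{i,r}(x)=\frac{2^{rd}}L\int_{\Delta_{n+i}}V_t\mathbf 1_Q(X_t)\,dt,\qquad x\in Q\in\mathcal D_r,\quad 1\le i\le n.$$

A polynomial $P$ on $\mathbb R^q$ of degree at most $n$ has a unique polar form $\tilde P(v_1,\dots,v_n)$, which is symmetric, affine in each argument, and satisfies $\tilde P(v,\dots,v)=P(v)$. Define the U-statistic

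$$S_r(P)=\int_D\tilde P\big(\hat\mu_{1,r}(x),\dots,\hat\mu_{n,r}(x)\big)\,dx. \tag{4}$$

Our estimator $\hat S(P)$ is the projection of $S_{\hat r}(P)$ onto the interval $P([-B,B]^q)$.

## 2. Bias and confidence sets in every dimension

No deterministic resolution makes the bias small for all $m$. The resolution (3) does, without any integrability condition on $G$.

**Theorem 1.** *Let $\alpha\in(0,1)$. The following hold over the class of processes satisfying Assumption H with given constants and a given sequence $(\omega_r)$.*

*(a) $\mathbb E\|\mu-\Pi_{\hat r}\mu\|_2^2\le C/T$.*

*(b) There is an $L^2$ ball, computed from the record, which contains $\mu$ with probability at least $1-\alpha$ for every $T\ge64$. Its radius tends to zero along every path.*

*(c) For $q=2$, consider the hypothesis that $V^1_0$ and $V^2_0$ are conditionally independent given $X_0$ on $\{X_0\in D\}$. It has a test of level at most $\alpha$ for every $T\ge64$, whose power tends to one against each alternative.*

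**Remark 1.** Take $V=(Y,1)$. The centre $\bar\mu$ of the ball is a histogram. The regressogram $\bar m=\bar\mu^1/\bar\mu^2$, with $0/0=0$, satisfies $\|(\bar m-m)f\|_2\le\sqrt2\,\|\bar\mu-\mu\|_2$. So (b) gives an honest shrinking confidence ball for $m$. The impossibility theorems of [2,14,16] thus do not carry over to this class. The convergences in (b) and (c) need not be uniform, see Theorem 4(d).

## 3. Superoptimal rate of convergence for functionals

We replace the boundedness of $G$ by one of the following weaker irregularity conditions, where $k\ge1$ is an integer and $\gamma\ge1$.

**Assumption $I_k$.** $\|G\|_k\le B$.

**Assumption $J_\gamma$.** $\|G\|_j\le Bj^\gamma$ for all integers $j\ge1$.

Assumption $J_1$ holds for some $B$ exactly when $\iint_{D^2}e^{aG}<\infty$ for some $a>0$.

**Theorem 2.** *Under Assumptions H and $I_k$, for every polynomial $P$ of degree at most $k$ and $T\ge\max(64,k^2)$,*

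$$\mathbb E\Big(\hat S(P)-\int_DP(\mu)\Big)^2\le\frac{C}T,$$

*where $C$ also depends on $P$. Under Assumptions H and $I_2$, for $q=1$ and $P(v)=v^2$,*

$$\mathbb E\big(\hat S(P)^{1/2}-\|\mu\|_2\big)^2\le\frac CT. \tag{5}$$

**Remark 2.** Let $|m_0|\le1$ and $V=(Y-m_0(X))/2$. By (5) and Chebyshev's inequality, there is a test of $m=m_0$ of level $\alpha$ with power at least $1-\alpha$ against every measurable alternative with $\|(m-m_0)f\|_2\ge C(\alpha T)^{-1/2}$.

One may also take for $m_0$ the local linear estimator of [17], computed on $[0,T/3]$ and truncated to $[-1,1]$, and apply (5) on $[2T/3,T]$. Decoupling the two periods costs $C\beta(T/3)$. The realized error of that estimator is then known to within $O(T^{-1/2})$, whether or not $m$ is smooth.

**Theorem 3.** *Under Assumptions H and $J_\gamma$, for every 1-Lipschitz $\Phi:\mathbb R^q\to\mathbb R$ there is a polynomial $P$, depending only on $\Phi,T,c,\lambda,B,q,\gamma$, such that*

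$$\mathbb E\Big(\hat S(P)-\int_D\Phi(\mu)\Big)^2\le CT^{-2/(1+\gamma)},$$

*where $C$ also depends on $\gamma$. In particular, under H and $J_1$, every $\Theta_\varphi$ with $\varphi$ Lipschitz can be estimated with quadratic error $O(1/T)$, uniformly in $m$ and without knowing $f$.*

## 4. Asymptotic minimax risk

Fix the law of $X$. Suppose that it satisfies H(3), that its own mixing coefficients are at most $(c-1)e^{-\lambda u}$, and that $\nu=\mathbb P(X_0\in D)>0$. Let $\mathcal P$ be the class of all laws of $(X,Y)$ with this covariate which satisfy H(1) and H(2). Put

$$R_T(\varphi)=\inf_{\hat\Theta}\sup_{\mathcal P}\mathbb E|\hat\Theta-\Theta_\varphi|,\qquad \mathcal E_k(\varphi)=\min_{\deg p\le k}\ \max_{[-1,1]}|\varphi-p|.$$

A point has multiplicity $k$ if $X$ visits it at $k$ distinct times at least.

**Theorem 4.** *Let $\varphi$ be continuous.*

*(a) If $\varphi$ is not constant, then $\liminf_{T\to\infty}\sqrt T\,R_T(\varphi)>0$.*

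*(b) If $X$ has continuous paths and almost surely no point of multiplicity $k+1$, then $R_T(\varphi)\ge\nu\mathcal E_k(\varphi)$ for every $T$. If in addition $I_k$ holds and $\inf_Df>0$, then*

$$R_T(\varphi)=\nu\,\mathcal E_k(\varphi)+O(T^{-1/2}). \tag{6}$$

*(c) For each $\gamma\ge1$ there is a covariate as above, satisfying $J_\gamma$, for which $\liminf_{T\to\infty} T^{1/(1+\gamma)}R_T(|\cdot|)>0$.*

*(d) Let $X$ have continuous paths. If its range is almost surely Lebesgue null, every estimator $\hat m$ satisfies $\sup_{\mathcal P}\mathbb E\int_D|\hat m-m|f\ge\nu$. If it has almost surely no double point, every level $\alpha$ test of "$m=0$ on $D$" has infimum power at most $\alpha$ over the alternatives with $|m|\ge1/2$ on $D$.*

*The lower bounds remain true when $\mathcal P$ is restricted by $Y_t=\pm1$ and $\mathbb E[Y_t\mid X_s,s\in\mathbb R]=m(X_t)$.*

**Remark 3.** By (c), every exponent in Theorem 3 is sharp. Within the scale $J_\gamma$, exponential integrability is exactly the condition that guarantees the superoptimal rate.

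## 5. Proofs

Polynomial approximation and moment-matching priors come from Lepski et al. [15] and Cai and Low [7]. The use of repeated design points is close to Lee and Barber [14] and Tian et al. [19]. For Lévy processes, the link between powers of a Green kernel and multiple points is classical [11]. The passage from time regularity to space regularity in Section 5.2 is in the spirit of velocity averaging [12], and the series (10) resembles the second moment of a multiplicative chaos [13].

### 5.1. Covariances

The joint law of the $2n$ blocks is within total variation $2n\beta(L)\le C/T$ of the product of their laws. The losses in Theorems 1(a), 2 and 3 are bounded by constants. In proving these statements we may therefore suppose the blocks independent.

**Lemma 1.** *Under Assumption H there is a function $\Gamma\ge0$ on $D^2$ such that, for $s>0$ and bounded $g,g'$ vanishing outside $D$,*

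$$\sum_{a,b}\Big|\mathrm{Cov}\Big(\frac1s\int_0^sV_t^ag(X_t)dt,\ \frac1s\int_0^sV^b_tg'(X_t)dt\Big)\Big|\le\frac1s\iint|g\otimes g'|\,\Gamma, \tag{7}$$

$$\iint|g\otimes g|\,\Gamma\le C\|g\|_2^2,\qquad\|\Gamma\|_j\le C(\|G\|_j+j)\quad(j\ge1). \tag{8}$$

*Proof.* Put

$$g_u^{ab}(x,x')=\mathbb E[V_0^aV_u^b\mid X_0=x,X_u=x']\,f_u(x,x')-\mu^a(x)\mu^b(x'),$$

$$\Gamma(x,x')=\sum_{a,b}\int_0^\infty\big(|g_u^{ab}(x,x')|+|g_u^{ab}(x',x)|\big)du.$$

Stationarity gives (7). We have $|g_u^{ab}|\le f_u+B^2$. Integrating $g_u^{ab}$ against its own sign gives $\|g_u^{ab}\|_1\le2\beta(u)$. Hence, for $u\ge1$,

$$\|g_u^{ab}\|_j\le(2B^2)^{1-1/j}(2\beta(u))^{1/j}\le Ce^{-\lambda u/j}.$$

Integration in $u$ gives the second bound in (8). For the first, use $\iint|g\otimes g|f_u\le\mathbb Eg(X_0)^2\le B\|g\|_2^2$ when $u<1$. When $u\ge1$, use the Cauchy–Schwarz inequality and the last display with $j=2$. ∎

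### 5.2. Proof of Theorem 1

(a) Fix $j$ with $\eta=2^{-j}L\le1$, and $r$ with $\omega_r\le T^{-2}\eta$. Let $\epsilon_j=\mathbb P(N_1>j)$. We claim that

$$\|\mu-\Pi_r\mu\|_2^2\le C\big(T^{-1}+\epsilon_j^2+\epsilon_j/L\big). \tag{9}$$

It suffices to treat one coordinate of $V$. For a process $W$ on $\Delta_1$ with $|W|\le2$, let $\mu[W]$ be the density on $D$ of the signed measure

$$A\mapsto L^{-1}\,\mathbb E\int_{\Delta_1}W_t\mathbf 1_A(X_t)\,dt.$$

Then $|\mu[W]|\le2B$, and $\mu=\mu_1+\mu_2+\mu_3$ with

$$\mu_1=\mu[V^{(j)}],\qquad\mu_2=\mu\big[(V-V^{(j)})\mathbf 1_{N_1\le j}\big],\qquad\mu_3=\mu\big[(V-V^{(j)})\mathbf 1_{N_1>j}\big].$$

For $|g|\le1$ let $\tilde g=g-\Pi_rg$, extended by zero outside $D$. The process $V^{(j)}$ is bounded by one and constant on intervals of length $\eta$. Also, $\tilde g\otimes\tilde g$ is bounded by 4 and orthogonal to $\Pi_rf_u$. Therefore

$$\Big(\int\tilde g\mu_1\Big)^2\le\mathbb E\Big(\frac1\eta\int_0^\eta\tilde g(X_t)dt\Big)^2\le\frac2\eta\int_0^\eta\Big|\iint(\tilde g\otimes\tilde g)f_u\Big|du\le\frac{8\omega_r}\eta\le\frac8{T^2}.$$

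So $\|\mu_1-\Pi_r\mu_1\|_1\le3/T$. The quadratic error of $V^{(j)}$ decreases with $j$, so $\|\mu_2\|_1\le1/T$. Both functions are bounded, and hence their squared $L^2$ norms are at most $C/T$.

For bounded $g$ on $D$ with $\|g\|_2=1$, let $\bar g=L^{-1}\int_{\Delta_1}|g(X_t)|dt$. Its mean is at most $B$. Its variance is at most $C/L$, by Lemma 1 for the constant response. Thus

$$\Big|\int g\mu_3\Big|\le2\,\mathbb E[\bar g\,\mathbf 1_{N_1>j}]\le C\big(\epsilon_j+\sqrt{\epsilon_j/L}\big).$$

Since $I-\Pi_r$ is a contraction of $L^2$, (9) follows.

Now apply (9) with $j=N$ and $r=\hat r$. We have $\epsilon_N=\min_{i\le n}\epsilon_{N_i}$ and $\mathbb P(\epsilon_{N_1}>s)\le1-s$ for $s\in[0,1]$. By independence, $\mathbb P(\epsilon_N>s)\le(1-s)^n$. Hence $\mathbb E\epsilon_N\le1/n$ and $\mathbb E\epsilon_N^2\le2/n^2$. As $n^2\ge T$ and $nL=T/4$, (a) is proved.

(b) Let $\hat r_l$ be the resolution (3) for the horizon $2^l$, $l\ge6$. By (a), Markov's inequality and a union bound, with probability at least $1-\alpha/2$,

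$$\|\mu-\Pi_{\hat r_l}\mu\|_2^2\le C2^{-l/2}/\alpha\quad\text{for all }l.$$

Let $r(T)$ be the largest $r$ with $2^{rd}\le\sqrt T$, and let $\bar\mu$ be the histogram of the whole record at this resolution. Lemma 1, applied to the functions $2^{r(T)d/2}\mathbf 1_Q$, gives $\mathbb E\|\bar\mu-\Pi_{r(T)}\mu\|_2^2\le CT^{-1/2}$.

Let $\hat l$ be the largest $l$ with $2^l\le T$ and $\hat r_l\le r(T)$, and let $\hat l=0$ if there is none. The norm $\|\mu-\Pi_r\mu\|_2$ is bounded and decreases with $r$. So, with probability at least $1-\alpha$,

$$\|\bar\mu-\mu\|_2^2\le C\big(2^{-\hat l/2}+T^{-1/2}\big)/\alpha .$$

This defines the ball. Each $\hat r_l$ is finite, so $\hat l\to\infty$ along every path.

(c) Enumerate the pairs of rationals as $(a_l,b_l)$, $l\ge1$. Let $\mu_{[l]}$ correspond to the response

$$\big(\mathbf 1_{V^1\le a_l}\mathbf 1_{V^2\le b_l},\ 1,\ \mathbf 1_{V^1\le a_l},\ \mathbf 1_{V^2\le b_l}\big).$$

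The hypothesis holds if and only if every $\mu_{[l]}$ lies in the closed set $\mathcal F=\{v\in L^2:v^1v^2=v^3v^4\text{ a.e.}\}$. Reject when, for some $l\le T$, the ball for $\mu_{[l]}$ with error probability $\alpha2^{-l}$ misses $\mathcal F$. The level is at most $\alpha$. Under an alternative some $\mu_{[l]}$ lies outside $\mathcal F$. The centre of its ball converges to it in probability and the radius tends to zero, so the power tends to one. ∎

### 5.3. Proofs of Theorems 2 and 3

**Lemma 2.** *For independent blocks, $\deg P\le n$ and every $r$, we have $\mathbb ES_r(P)=\int_DP(\Pi_r\mu)$ and*

$$\mathrm{Var}\,S_r(P)\le\sum_{j=1}^{\deg P}\frac1{j!}\Big(\frac{4e}T\Big)^j\iint (P_j\otimes P_j)\,(\Pi_r\Gamma)^j, \tag{10}$$

*where $P_j(x)$ is the largest modulus of a partial derivative of $P$ of order $j$ at $\Pi_r\mu(x)$.*

*Proof.* Write $(n)_j=n!/(n-j)!$. Then

$$\tilde P(v+e_1,\dots,v+e_n)=\sum_{j=0}^{\deg P}\frac1{(n)_j}\sum_{i_1<\dots<i_j}\nabla^jP(v)[e_{i_1},\dots,e_{i_j}].$$

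Indeed, the right side is symmetric and multi-affine, and on the diagonal it is Taylor's formula. Take $v=\Pi_r\mu(x)$ and $e_i=\hat\mu_{i,r}(x)-v$, and integrate over $D$.

The fields $e_i$ are independent and centred, so terms with different index sets are orthogonal. By (7),

$$\sum_{a,b}|\mathbb E\,e_i^a(x)e_i^b(x')|\le L^{-1}\Pi_r\Gamma(x,x').$$

Hence each integral $\int_D\nabla^jP(\Pi_r\mu)[e_{i_1},\dots,e_{i_j}]$ has second moment at most $L^{-j}\iint(P_j\otimes P_j)(\Pi_r\Gamma)^j$. Finally, $\binom nj(n)_j^{-2}=1/(j!\,(n)_j)$, $(n)_j\ge(n/e)^j$ and $nL=T/4$. ∎

*Proof of Theorem 2.* Condition on the first $n$ blocks, which fixes $r=\hat r$. By (8) and $I_k$, the norms $\|\Pi_r\Gamma\|_j\le\|\Gamma\|_j$ are bounded for $j\le \deg P$. So (10) is at most $C/T$, uniformly in $r$. The bias is at most $C\|\mu-\Pi_r\mu\|_2$, and Theorem 1(a) applies. The final projection can only reduce the error.

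For $P(v)=v^2$, put $s=\|\Pi_r\mu\|_2^2$. Use the first bound of (8) in the term $j=1$ of (10). Conditionally, this gives $\mathbb E(\hat S-s)^2\le C(s/T+T^{-2})$. Moreover,

$$(\hat S^{1/2}-s^{1/2})^2\le\min\big\{|\hat S-s|,\ (\hat S-s)^2/s\big\}.$$

Use the first entry if $s\le1/T$ and the second otherwise. The conditional expectation is at most $C/T$, and Theorem 1(a) gives (5). ∎

For Theorem 3 the degree grows with $T$, so derivatives of all orders must be controlled.

**Lemma 3.** *Let $\Phi$ be 1-Lipschitz and $k\ge1$. There is a polynomial $P$ of degree at most $qk$ such that, on $[-B,B]^q$, $|P-\Phi|\le C/k$ and all partial derivatives of $P$ of order $j\ge1$ are bounded by $C^jk^{j-1}$.*

*Proof.* Let $\Psi(s)=\Phi(2B\cos s_1,\dots,2B\cos s_q)$. Convolve it in each variable with a Jackson kernel. This is an even, nonnegative trigonometric polynomial of degree at most $k$, with integral one and first absolute moment $O(1/k)$, see [10, Chapter 7]. The result is even in each variable, so it has the form

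$$\Psi_k(s)=P(2B\cos s_1,\dots,2B\cos s_q),\qquad\deg P\le qk.$$

On $\mathbb R^q$ we have $|\Psi_k-\Psi|\le C/k$ and $|\partial_a\Psi_k|\le2B$. By the maximum principle in each variable, $|\partial_a\Psi_k(s)|\le2B\exp(k\sum_b|\mathrm{Im}\,s_b|)$ on $\mathbb C^q$.

Let $1\le j\le qk$, $R=Bj/(2qk)$ and $v\in[-B,B]^q$. On the complex polydisc $|z_b-v_b|\le R$ we have $|z_b/(2B)|\le3/4$. There $s_b=\arccos(z_b/(2B))$ is holomorphic, with $|ds_b/dz_b|\le1/B$ and $|\mathrm{Im}\,s_b|\le R/B$. Thus $|\partial_aP|\le2e^{j/2}$ on the polydisc. Cauchy's inequalities bound the derivatives of order $j$ at $v$ by

$$2e^{j/2}(j-1)!\,R^{1-j}\le2e^{j/2}(2qk/B)^{j-1}.$$

Derivatives of order above $qk$ vanish. ∎

*Proof of Theorem 3.* Take $P$ from Lemma 3. By (8) and $J_\gamma$, $\|\Pi_r\Gamma\|_j\le Cj^\gamma$. Since $j!\ge(j/e)^j$, (10) gives, for every $r$,

$$\mathrm{Var}\,S_r(P)\le\frac1{k^2}\sum_{j=1}^{qk}\Big(\frac{Ck^2j^{\gamma-1}}T\Big)^j\le\frac1{k^2}\sum_{j\ge1}\Big(\frac{C_1k^{1+\gamma}}T\Big)^j,$$

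where we may take $C_1\ge q^2$. If $T<2C_1$, a constant polynomial suffices. Otherwise choose $k=\lfloor(T/(2C_1))^{1/(1+\gamma)}\rfloor$. Then $qk\le n$ and the variance is at most $k^{-2}$. Given the first $n$ blocks, the bias is at most $C/k+\|\mu-\Pi_{\hat r}\mu\|_2$. Theorem 1(a) completes the bound.

For the last assertion take $V=(Y,1)$. The function $(a,b)\mapsto b\varphi(a/b)$, set to zero at the origin, is Lipschitz on the cone $|a|\le b$. Extend it to a Lipschitz function $\Phi$ on $\mathbb R^2$. Then $\int_D\Phi(\mu)=\Theta_\varphi$. ∎

### 5.4. Proof of Theorem 4

*A family of responses.* Let $(\sigma_i)$ be a Poisson process of rate $\lambda$ on $\mathbb R$, independent of $X$. Fix $\tau\ge0$ and $r$, and put $A_i=[\sigma_i+\tau,\sigma_{i+1})$, which may be empty. Attach to each $\sigma_i$ independent marks $U_{i,*}$ and $U_{i,Q}$, $Q\in\mathcal D_r$, uniform on $[-1,1]$. For $\xi\in[-1,1]^{\mathcal D_r}$ and $t\in[\sigma_i,\sigma_{i+1})$, define

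$$Y_t=\begin{cases}\mathrm{sign}(\xi_Q-U_{i,Q})&\text{if }t\in A_i\text{ and }X_t\in Q\in\mathcal D_r,\\ \mathrm{sign}(U_{i,*})&\text{otherwise.}\end{cases}$$

The age $t-\sigma_i$ and the current marks form a stationary Markov process which regenerates at rate $\lambda$. Its mixing coefficients are at most $e^{-\lambda u}$, and it is independent of $X$. So the law of $(X,Y)$ belongs to $\mathcal P$. Moreover $\mathbb E[Y_t\mid X_s,s\in\mathbb R]=m(X_t)$, where $m=\kappa\xi_Q$ on $Q$, $m=0$ outside $D$, and $\kappa=e^{-\lambda\tau}$.

Let $K(Q)$ be the number of indices $i$ such that $X$ visits $Q$ during $A_i\cap[0,T]$. The integers $K_r=\max_{Q\in\mathcal D_r}K(Q)$ decrease with $r$ to a limit $K_\infty$.

**Lemma 4.** *For every $k\ge1$, $\;R_T(\varphi)\ge\nu\,\mathcal E_k(\varphi(\kappa\,\cdot))\,\mathbb P(K_\infty\le k)$.*

*Proof.* By the Hahn–Banach and Riesz theorems (see [15,7]), there are probabilities $\pi_0,\pi_1$ on $[-1,1]$ with the same moments up to order $k$ and

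$$\int\varphi(\kappa y)\,d(\pi_1-\pi_0)(y)=2\,\mathcal E_k(\varphi(\kappa\,\cdot)).$$

Draw the $\xi_Q$ independently from $\pi_a$, $a\in\{0,1\}$. Given $X$ and $(\sigma_i)$, the record is a fixed function of the signs of the $U_{i,*}$ and, for each cell $Q$, of $K(Q)$ of the signs of $\xi_Q-U_{i,Q}$. Different cells are independent. The probability of a sign pattern in $Q$ is the $\pi_a$-integral of a polynomial of degree $K(Q)$. So the two conditional laws coincide on $\{K_r\le k\}$. The two mixture laws $\mathbb M_0,\mathbb M_1$ of the record therefore satisfy

$$d_{TV}(\mathbb M_0,\mathbb M_1)\le\mathbb P(K_r>k). \tag{11}$$

Under $\pi_a$, the functional $\Theta_\varphi$ has mean $\vartheta_a=\nu\int\varphi(\kappa y)d\pi_a(y)$ and variance $O(2^{-rd})$. The sum of the two Bayes risks of any estimator is thus at least $|\vartheta_1-\vartheta_0|\,\mathbb P(K_r\le k)-O(2^{-rd/2})$. Let $r\to\infty$. ∎

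(a) Take $\tau=0$ and $r=0$, so that $\xi$ is a scalar and $\Theta_\varphi=\nu\varphi(\xi)$. Choose $[a,b]\subset(-1,1)$ with $\varphi(a)\ne\varphi(b)$, and divide it into $M$ equal parts. The endpoints $\xi,\xi'$ of one part satisfy $|\varphi(\xi)-\varphi(\xi')|\ge|\varphi(a)-\varphi(b)|/M$. The record depends on $\xi$ only through independent signs, one for each Poisson interval meeting $[0,T]$. The Kullback divergence between the two laws is therefore $O((1+\lambda T)/M^2)$. Take for $M$ a large multiple of $\lceil\sqrt T\rceil$ and apply Le Cam's two-point bound.

(b) Let $\tau>0$. The closures of the nonempty sets $A_i\cap[0,T]$ are finitely many disjoint compact intervals. If $K_\infty>k$, the images of the same $k+1$ intervals meet a common cell of $\mathcal D_r$ for infinitely many $r$. By compactness these images have a common point, which is excluded. So $K_\infty\le k$ almost surely. Apply Lemma 4 and let $\tau\to0$.

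For the upper bound, let $p(y)=\sum_{j\le k}p_jy^j$ be a best approximation of $\varphi$, and let $b=\inf_Df$. The response $V=(Y,\ bY\mathbf 1_D(X)/f(X))$ has $\mu=(mf,bm)$ on $D$. The polynomial

$$P(v_1,v_2)=p_0\nu+\sum_{j=1}^kp_j\,v_1(v_2/b)^{j-1}$$

has degree at most $k$, and $\int_DP(\mu)=\Theta_p$. Theorem 2 and the bound $|\Theta_\varphi-\Theta_p|\le\nu\mathcal E_k(\varphi)$ give (6).

(c) Take $d=1$ and $c=2$, and describe $X_t\in[0,1)$ by its binary digits. Independently for each $l\ge1$, at rate $\lambda2^ll^{1-\gamma}$, replace all digits of rank at least $l$ by fresh fair bits. Any initial segment of the digits is a finite Markov chain. The stationary process has $f=1$ and mixing coefficients at most $e^{-2\lambda u}$.

Let $\Lambda_l$ be the sum of the first $l$ rates, with $\Lambda_0=0$. Then $\Lambda_l\asymp2^ll^{1-\gamma}$ and $\Lambda_{l+1}/\Lambda_l\to2$. Let $s=s(x,x')$ be the number of common initial digits of $x$ and $x'$. Conditioning on the lowest rank replaced before time $u$ gives

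$$f_u(x,x')=\sum_{l=0}^{s}2^l\big(e^{-\Lambda_lu}-e^{-\Lambda_{l+1}u}\big),\qquad G(x,x')\asymp\sum_{l=0}^s\frac{2^l}{\Lambda_{l+1}}\asymp(1+s)^\gamma .$$

Since $\sum_l 2^le^{-\Lambda_l}<\infty$, H(3) holds. Since $\{s\ge l\}$ has measure $2^{-l}$, $J_\gamma$ holds.

Let $Q\in\mathcal D_r$, $r\ge1$. Started in $Q$, the process spends a mean time at least $2^{-r}r^\gamma/C$ in $Q$ during $[0,1]$. The stationary process spends a mean time $(a+1)2^{-r}$ there during $[0,a+1]$. By the strong Markov property, it visits $Q$ during an interval of length $a$ with probability at most $C(a+1)r^{-\gamma}$. (In particular, ambiguous binary expansions are almost surely never visited.) As $f_1$ is bounded, a bound of the same form holds conditionally on the past up to one time unit before the interval.

Take $\tau=1$, and let $M$ be the number of Poisson intervals meeting $[0,T]$. Successive conditioning gives

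$$\mathbb E\big[e^{K(Q)}\mid(\sigma_i)\big]\le\exp\big(C(T+M)r^{-\gamma}\big).$$

The event $M\le2(1+\lambda T)$ has probability at least $1/2$. On this event, for $r=\lceil T^{1/(1+\gamma)}\rceil$,

$$\mathbb P\big(K_r>k\mid(\sigma_i)\big)\le2^re^{Cr-k}\le1/2$$

when $k$ is a large enough fixed multiple of $r$. Hence $\mathbb P(K_\infty\le k)\ge1/4$. Conclude by Lemma 4 and Bernstein's estimate $\mathcal E_k(|\cdot|)\asymp1/k$ [3].

(d) Take $\tau=0$ and let the $\xi_Q$ be independent fair signs. Given the record, they remain fair signs on the unvisited cells. So the Bayes risk is at least the expected $f$-mass of these cells. This tends to $\nu$ as $r\to\infty$, because $X([0,T])$ is compact and null.

For the test, choose $\tau>0$ with $\kappa\ge1/2$. Take $k=1$, $\pi_0=\delta_0$ and $\pi_1=(\delta_{-1}+\delta_1)/2$. Inequality (11) uses only the equality of moments, and its right side tends to zero as in (b). So the average power has upper limit at most $\alpha$. ∎

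## 6. Example

We take the Gaussian covariate of [17] in dimension $d$. Let the coordinates of $X$ be independent copies of a continuous, centred, stationary Gaussian process with unit variance. Suppose that it is geometrically absolutely regular and that its correlation satisfies

$$\rho(u)=1-a|u|^\theta+o(|u|^\theta)\quad(u\to0),\qquad a>0,\quad0<\theta<2.$$

The Ornstein–Uhlenbeck process has $\theta=1$. For any $\theta$ one may take a normalized moving average of white noise with kernel $t^{(\theta-1)/2}\mathbf 1_{t>0}$, multiplied by a smooth compactly supported cut-off. Let $D$ be any cube, and define $\mathcal P$ and $R_T$ as in Section 4.

**Theorem 5.** *For this covariate the following hold.*

*(a) If $\theta d\le2$, then $R_T(\varphi)\asymp T^{-1/2}$ for every nonconstant Lipschitz $\varphi$, and the minimax quadratic error is of order $1/T$.*

*(b) If $\theta d>2$, let $k^*$ be the largest integer strictly below $\theta d/(\theta d-2)$. For every continuous $\varphi$,*

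$$\nu\,\mathcal E_{k^*}(\varphi)\le R_T(\varphi)\le\nu\,\mathcal E_{k^*}(\varphi)+O(T^{-1/2}).$$

*Thus $\Theta_\varphi$ has a uniformly consistent estimator if and only if $\varphi$ is a polynomial of degree at most $k^*$, and it then has one with quadratic error $O(1/T)$.*

*(c) If $\theta d\ge2$, then for every $T$ no estimator of $m$ has a smaller maximal risk $\sup_{\mathcal P}\mathbb E\int_D|\hat m-m|f$ than $\hat m=0$.*

*(d) If $\theta d<4$, the conclusions of Remark 2 hold. If $\theta d\ge4$, no test of "$m=0$ on $D$" is uniformly consistent against $|m|\ge1/2$ on $D$.*

We need the absence of multiple points, including in the critical dimensions. This is due to Talagrand [18] for fractional Brownian motion, and to Dalang et al. [9] for fields satisfying certain structural assumptions. The following soft version of their covering and conditioning argument needs only our hypotheses.

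**Lemma 5.** *Let $W$ be a continuous centred Gaussian field from $[0,1]^{d_1}$ to $\mathbb R^{d_2}$, and let $0<h<1$ with $hd_2\ge d_1$. Suppose that $\mathbb E|W_s-W_t|^2=O(|s-t|^{2h})$, and that each function $t\mapsto\mathrm{Cov}(W_t,W_v)$ has modulus of continuity $o(\delta^h)$. Then the range of $W$ is almost surely Lebesgue null.*

*Proof.* For a dyadic cube $Q$ of side $2^{-l}$, let $w(Q)=2^{lh}\,\mathrm{diam}\,W(Q)$. By Kolmogorov's criterion, the increments of $W$ on these cubes, rescaled to the unit cube, form a tight family, and the $w(Q)$ have uniformly bounded moments of every order. Each weak limit is a centred Gaussian law, so it charges every ball around zero. Hence $\inf_Q\mathbb P(w(Q)<\epsilon)>0$ for every $\epsilon>0$.

Fix $t$, let $Q_l(t)$ be the cube of level $l$ containing $t$, and put $w_*=\liminf_lw(Q_l(t))$. By Fatou's lemma, $\mathbb P(w_*\le\epsilon)>0$. Choose an orthonormal basis $(\zeta_i)$ of the Gaussian space of $W$ made of finite linear combinations of values of its coordinates. Subtracting $\sum_{i\le p}\zeta_i\,\mathbb E[\zeta_iW_\cdot]$ from $W$ does not change $w_*$, by the hypothesis on covariances. So $w_*$ is independent of $\zeta_1,\dots,\zeta_p$ for every $p$. It is therefore almost surely constant, and the constant is zero.

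Cover the unit cube by the maximal dyadic cubes of level at most $l$ with $w(Q)<\epsilon$, together with the remaining cubes of level $l$. Since $hd_2\ge d_1$, we have $\mathrm{Leb}\,W(Q)\le w(Q)^{d_2}\,\mathrm{Leb}\,Q$. The expected measure of the range is thus at most

$$\epsilon^{d_2}+\int\mathbb E\Big[w(Q_l(t))^{d_2};\ \min_{i\le l}w(Q_i(t))\ge\epsilon\Big]dt.$$

By the Cauchy–Schwarz inequality and dominated convergence, the integral tends to zero as $l\to\infty$. Then let $\epsilon\to0$. ∎

*Proof of Theorem 5.* The formula for Gaussian quadrant probabilities gives $|\arcsin\rho(u)|\le2\pi\beta(u)$. So $\rho$ decays exponentially and the spectral measure $\mathsf F$ has a density. Consequently the values of $X$ at distinct times form a nondegenerate Gaussian vector, and $|\rho|$ stays away from one outside each neighbourhood of zero. This proves H(3). Uniformly on $D^2$ and for $0<u\le1$,

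$$f_u(x,x')\asymp u^{-\theta d/2}\exp\Big(-\frac{|x-x'|^2}{4(1-\rho(u))}\Big),\qquad1-\rho(u)\asymp u^\theta.$$

Integration in $u$ gives

$$G(x,x')\asymp\begin{cases}1,&\theta d<2,\\ 1+\log_+(1/|x-x'|),&\theta d=2,\\ |x-x'|^{2/\theta-d},&\theta d>2.\end{cases}$$

So $J_1$ holds when $\theta d\le2$, and (a) follows from Theorems 3 and 4(a). When $\theta d>2$, $G\in L^k$ exactly for $k\le k^*$.

Put $h=\theta/2$. Splitting the spectral integral at a frequency $R$ gives

$$|\rho(u+\delta)-\rho(u)|\le R\delta+\mathsf F(\{|z|>R\})^{1/2}\big(2-2\rho(\delta)\big)^{1/2}.$$

Since $h<1$ and $R$ is arbitrary, $\rho$ has modulus of continuity $o(\delta^h)$. If $\theta d\ge2$, Lemma 5 shows that the range of $X$ is null. The estimator $\hat m=0$ has maximal risk at most $\nu$, so (c) follows from Theorem 4(d).

Now let $\theta d>2$ and $k=k^*$, so that $hkd\ge k+1$. For $t=(t_0,\dots,t_k)$ put

$$F(t)=(X_{t_i}-X_{t_0})_{1\le i\le k}\in\mathbb R^{kd}.$$

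Fix $t^0$ with distinct coordinates. The vector $\zeta=F(t^0)$ has a density. The matrix $A(t)=\mathrm{Cov}(F(t),\zeta)\,\mathrm{Var}(\zeta)^{-1}$ equals the identity at $t^0$. It is therefore invertible on a small cube around $t^0$, and its inverse has modulus $o(\delta^h)$ there. On this cube define

$$W_t=\zeta-A(t)^{-1}F(t).$$

This field is uncorrelated with $\zeta$, hence independent of it. After rescaling the cube it satisfies the hypotheses of Lemma 5, so its range is null. Since $F(t)=0$ means $W_t=\zeta$, the field $F$ almost surely has no zero in the cube. Countably many such cubes cover all tuples of distinct times. So $X$ has no point of multiplicity $k^*+1$, and (b) follows from Theorem 4(b) and its proof.

Finally, $I_2$ holds if $\theta d<4$. If $\theta d\ge4$, then $k^*=1$ and there is no double point. Remark 2 and Theorem 4(d) give (d). ∎

**Remark 4.** Let $X$ be an Ornstein–Uhlenbeck process and $Y_t=\pm1$. The Bayes error is $(1-\mathbb E|m(X_0)|)/2$. Replacing $\mathbb R^d$ by $D$ changes $\mathbb E|m(X_0)|$ by at most $1-\nu$, which is arbitrarily small for large $D$. Since $\mathcal E_1(|\cdot|)=1/2$ and $\mathcal E_2(|\cdot|)=1/8$, Theorem 5 and the last sentence of Theorem 4 give the following table.

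| Dimension | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| $G$ bounded | yes | no | no | no |
| Lipschitz $\varphi$ for which $\Theta_\varphi$ has rate $1/T$ | all | all | polynomials of degree $\le2$ | polynomials of degree $\le1$ |
| Limit of the minimax absolute error for the Bayes error | $0$ | $0$ | $1/16$ | $1/4$ |

## References

[1] A. Antos, L. Devroye, L. Györfi, Lower bounds for Bayes error estimation, IEEE Trans. Pattern Anal. Mach. Intell. 21 (1999) 643–645.

[2] R.F. Barber, Is distribution-free inference possible for binary regression?, Electron. J. Stat. 14 (2020) 3487–3524.

[3] S. Bernstein, Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés, Acta Math. 37 (1914) 1–57.

[4] P.J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhyā Ser. A 50 (1988) 381–393.

[5] D. Blanke, D. Bosq, Regression estimation and prediction in continuous time, J. Japan Statist. Soc. 38 (2008) 15–26.

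[6] D. Bosq, Parametric rates of nonparametric estimators and predictors for continuous time processes, Ann. Statist. 25 (1997) 982–1000.

[7] T.T. Cai, M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011) 1012–1041.

[8] J.V. Castellana, M.R. Leadbetter, On smoothed probability density estimation for stationary processes, Stochastic Process. Appl. 21 (1986) 179–193.

[9] R.C. Dalang, C.Y. Lee, C. Mueller, Y. Xiao, Multiple points of Gaussian random fields, Electron. J. Probab. 26 (2021), arXiv:1911.09793.

[10] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer-Verlag, Berlin, 1993.

[11] P.J. Fitzsimmons, T.S. Salisbury, Capacity and energy for multiparameter Markov processes, Ann. Inst. H. Poincaré Probab. Statist. 25 (1989) 325–350.

[12] F. Golse, P.-L. Lions, B. Perthame, R. Sentis, Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988) 110–125.

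[13] J.-P. Kahane, Sur le chaos multiplicatif, Ann. Sci. Math. Québec 9 (1985) 105–150.

[14] Y. Lee, R.F. Barber, Distribution-free inference for regression: discrete, continuous, and in between, arXiv:2105.14075 (2021).

[15] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221–253.

[16] R.D. Shah, J. Peters, The hardness of conditional independence testing and the generalised covariance measure, Ann. Statist. 48 (2020) 1514–1538.

[17] J. Shen, S. Sun, Optimal and superoptimal convergence rate of the local linear estimator of nonparametric regression function in continuous time, C. R. Acad. Sci. Paris, Ser. I 348 (2010) 211–215.

[18] M. Talagrand, Multiple points of trajectories of multiparameter fractional Brownian motion, Probab. Theory Related Fields 112 (1998) 545–563.

[19] K. Tian, W. Kong, G. Valiant, Learning populations of parameters, in: Advances in Neural Information Processing Systems, vol. 30, 2017.
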